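# Beyond Orthogonal Monte Carlo: Variance Reduction That Is Safe for Every Integrand

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal Monte Carlo (OMC) has exponential moments no larger than those of independent sampling for monotone functions of $|\omega^\top z|$, but for general integrands it can be worse. We construct isotropic ensembles in $\mathbb R^d$ for which this comparison holds for **every measurable integrand**, with no loss in constants. With $s\ge Cd^{k+1}$ samples they also remove any prescribed fraction of the variance carried by spherical harmonics of degree at most $k$. A block version dominates block-orthogonal sampling in the same sense. If a factor $1+\eta$ is allowed in the comparison, $O(d^k\log d)$ samples suffice, and we prove that $\Omega(d^k)$ are necessary. Negatively dependent, stratified and determinantal ensembles need exponentially many samples already for $k=4$. The construction is a sequential sampler that works on any probability space, and its analysis is a gradient descent on a dual variable.

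## 1 Introduction & Related Work

Monte Carlo (MC) integration against isotropic distributions underlies random features and sliced Wasserstein distances. In high dimension, a standard way to reduce its variance is Orthogonal Monte Carlo (OMC) [16], in which the samples are mutually orthogonal. When the number of samples $s$ exceeds the dimension $d$, one stacks independent orthogonal blocks (B-OMC).

Lin, Chen, Zhang, Laroche and Choromanski [11] explained the success of OMC by negative dependence. For integrands that are monotone in $|\omega^\top z|$, they showed that
$$\mathbb E\,e^{\lambda \widehat F^{\rm ort}}\le \mathbb E\,e^{\lambda \widehat F^{\rm iid}}\qquad\text{for all }\lambda\in\mathbb R. \tag{1}$$
Every Chernoff bound for base MC is therefore inherited by OMC. They identified general nonlinear integrands as the central problem of the subject. For $s>d$ they also proposed near-orthogonal ensembles (NOMC), which beat B-OMC in experiments. Together these suggest a question:

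*Can an ensemble of polynomial size satisfy (1) for every integrand and still reduce variance substantially beyond B-OMC?*

Existing methods give one of the two properties.

OMC itself increases the variance of some integrands [13, 15]. Optimized couplings [14] are tailored to particular kernels. Spherical designs [5] and harmonic control variates [10] integrate low-degree polynomials exactly, but do not provide (1). Scrambled nets [12] and discrepancy-based methods [1, 2, 7, 9] have worst-case guarantees that lose a constant or logarithmic factor in the variance or in the exponent.

Stratified sampling and projection determinantal point processes (DPPs) [3] of constant intensity do satisfy (1) for all integrands, by the AM–GM inequality. We show that in high dimension they gain almost nothing at degree four.

This paper answers the question affirmatively. Our sampler uses a linear feedback rule of the kind found in the self-balancing walk [1]. It is related to online thinning [6] and can be viewed as a randomized form of kernel herding [4]. To our knowledge, the comparison with independent sampling for all integrands is new, as is the duality argument that proves it.

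The main contributions are the following.

- We construct ensembles of polynomial size that satisfy (1) for **all** integrands and remove the variance up to any fixed degree. The baseline can be base MC or B-OMC [Sec. 3: Theorem 1].
- We determine, up to a factor $\log d$, the number of samples needed when (1) may lose a constant prefactor [Sec. 3: Theorems 1 and 2].
- We show that negative dependence cannot give such a result with $e^{o(d)}$ samples [Sec. 3: Theorem 3].
- On any probability space, our equal-weight sampler attains the Chernoff bound of every control variate from a given Hilbert space simultaneously, up to an explicit penalty [Sec. 4: Theorem 4].

## 2 Structured Monte Carlo

Let $\mathcal D$ be a probability measure on a space $\Omega$. An *ensemble* is a random tuple $(\omega_1,\dots,\omega_s)$ in $\Omega$. It estimates $F_f=\int f\,d\mathcal D$ by
$$\widehat F_f=\frac1s\sum_{i=1}^s f(\omega_i).$$
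We write $\|f\|$ for the $L^2(\mathcal D)$ norm, $|\cdot|$ for Euclidean and Hilbert norms, and MSE for mean squared error.

Our main case is an isotropic $\mathcal D$ on $\mathbb R^d\setminus\{0\}$ with $d\ge3$. For $r\in\{1,d\}$ and $s=rn$, the *baseline with block size $r$* consists of $n$ independent uniformly random orthonormal $r$-frames. Each vector is multiplied by an independent length distributed as $|\omega|$, $\omega\sim\mathcal D$. Thus $r=1$ is base MC and $r=d$ is B-OMC.

### 2.1 Safe and balanced ensembles

**Definition 1 (domination and safety).** An ensemble *$\kappa$-dominates* a baseline if
$$\mathbb E\,e^{\lambda\widehat F_f}\le\kappa\,\mathbb E\,e^{\lambda\widehat F^{\rm base}_f}$$
for every measurable $f$ and every $\lambda\in\mathbb R$. It is *$\kappa$-safe* if it $\kappa$-dominates independent sampling. Equivalently,
$$\mathbb E\prod_{i=1}^s g(\omega_i)\le\kappa\Big(\int g\,d\mathcal D\Big)^s\qquad\text{for all measurable }g\ge0. \tag{2}$$
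*Safe* means $1$-safe.

For ensembles with marginals $\mathcal D$, safety says that $f(\omega_1),\dots,f(\omega_s)$ are *acceptable* in the sense of [8], for every $f$. The factor $\kappa$ multiplies a Chernoff bound and leaves its exponent unchanged.

**Lemma 1.** *A safe ensemble is unbiased, and $\mathrm{MSE}(\widehat F_f)\le \mathrm{MSE}(\widehat F_f^{\rm iid})$ for every $f\in L^2(\mathcal D)$.*

Let $\mathcal P_k$ be the space of mean-zero polynomials of degree at most $k$ in the direction $\omega/|\omega|$. Let $\Pi_k$ be the orthogonal projection onto it.

**Definition 2 (balance).** An ensemble is *$(k,\eta)$-balanced* if $\mathrm{MSE}(\widehat F_p)\le\eta\|p\|^2/s$ for all $p\in\mathcal P_k$.

Base MC has $\eta=1$. B-OMC integrates harmonics of degree 2 exactly, but it multiplies the variance of degree-4 harmonics by $1+3/(d+1)$ (see [13]).

## 3 Safe Ensembles and the Limits of Negative Dependence

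**Theorem 1 (domination for all integrands).** *For every $k\ge1$ and $\eta\in(0,1)$ there is $C=C(k,\eta)$ with the following property. Let $\mathcal D$ be isotropic on $\mathbb R^d\setminus\{0\}$, let $r\in\{1,d\}$, and let $s$ be a multiple of $r$.*

*(a) If $s\ge C\,r\,d^k\log d$, there is a $(k,\eta)$-balanced ensemble that $(1+\eta)$-dominates the baseline with block size $r$.*

*(b) If $s\ge C\,r^2d^{k+1}$, there is a $(k,\eta)$-balanced ensemble such that*
$$\mathbb E\,e^{\lambda\widehat F_f}\le\mathbb E\,e^{\lambda\widehat F^{\rm base}_f}\qquad\text{for every measurable }f\text{ and every }\lambda\in\mathbb R.$$
*For every $f\in L^2(\mathcal D)$ it also satisfies*
$$\mathrm{MSE}(\widehat F_f)\le \mathrm{MSE}\big(\widehat F^{\rm base}_{f-\Pi_kf}\big)+\frac{\eta\,\|\Pi_kf\|^2}{s}. \tag{3}$$

*In both cases the ensemble is rotation invariant and each sample has law $\mathcal D$.*

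For $r=1$, the exponent $k$ in part (a) is optimal. Let $J_k$ be the dimension of the space of spherical harmonics of degree $k$, so that $J_k\sim d^k/k!$ as $d\to\infty$.

**Theorem 2 (the price of safety).** *There is an absolute constant $C$ such that, for every $\kappa$-safe ensemble with $s<J_k$, some nonzero harmonic $p$ of degree $k$ satisfies*
$$\mathrm{MSE}(\widehat F_p)\ge\Big(1-C\,\frac{1+s^{-1}\log\kappa}{\log (J_k/s)}\Big)\frac{\|p\|^2}{s}.$$
*In particular, for fixed $k$ and $\eta<1$, a $(k,\eta)$-balanced ensemble needs $s=\Omega(d^k)$ even if it is only $e^s$-safe.*

**Remark:** Without safety, fewer samples can suffice. Spherical 4-designs with $O(d^2)$ points exist in infinitely many dimensions (see [5]), whereas safety forces $\Omega(d^4)$ points. The proof of Theorem 2 also shows that, for $s\ge2$, neither OMC nor a randomly rotated fixed configuration is $\kappa$-safe for any finite $\kappa$.

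The next result explains why a new mechanism is needed. Let $\sigma$ be the uniform law on $\mathcal S^{d-1}$. For an ensemble on the sphere, let $v_\ell$ be the average of $s\,\mathrm{MSE}(\widehat F_p)$ over an orthonormal basis of harmonics $p$ of degree $\ell$. Base MC has $v_\ell=1$.

**Theorem 3 (negative dependence stops at degree two).** *Let $\omega_1,\dots,\omega_s$ each have law $\sigma$. Assume one of the following:*

*(a) for all $z$ and $i\ne j$, the variables $|\omega_i^\top z|$ and $|\omega_j^\top z|$ are negatively dependent, that is, for all $x,y$,*
$$\mathbb P[|\omega_i^\top z|\ge x,\ |\omega_j^\top z|\ge y]\le\mathbb P[|\omega_i^\top z|\ge x]\;\mathbb P[|\omega_j^\top z|\ge y];$$

*(b) $\sum_{i\ne j}\mathrm{Law}(\omega_i,\omega_j)\le s^2\,\sigma\otimes\sigma$.*

*Then $v_\ell\ge1-C_\ell\log(sd)/d$ for every even $\ell\ge4$.*

Condition (a) is the pairwise form of the property on which [11] is built. Condition (b) holds, after random ordering, for stratified sampling with strata of equal mass and for projection DPPs of constant intensity. None of these ensembles can be $(4,\frac12)$-balanced with $e^{o(d)}$ samples.

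| Ensemble | Comparison (1) with base MC | Samples needed to halve the degree-4 variance |
|---|---|---|
| B-OMC [11, 16] | monotone functions of $\lvert\omega^\top z\rvert$ | not achieved |
| Rotated 4-designs [5] | fails for some integrands | $O(d^2)$ for suitable $d$ |
| Stratified, projection DPP | all integrands | $e^{\Omega(d)}$ |
| **Theorem 1(a)** | all integrands, factor $1+\eta$ | $O(d^4\log d)$ |
| **Theorem 1(b)** | all integrands | $O(d^5)$ |

Table 1: Safety and variance reduction on the sphere.

All proofs are in the Appendix.

### 3.1 Applications

**General nonlinear mappings:** For ridge functions, the remaining variance is a Hermite tail. No monotonicity or continuity is required.

**Corollary 1.** *Let $\mathcal D=\mathcal N(0,I_d)$ and $f(\omega)=h(\omega^\top z)$ with $|z|=1$. Let $h\in L^2(\mathcal N(0,1))$ be fixed, with coefficients $h_j$ in the orthonormal Hermite basis. If $d\to\infty$ and $s/d^{k+1}\to\infty$, there are safe ensembles, independent of $h$ and $z$, with*
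$$\limsup\ s\,\mathrm{MSE}(\widehat F_f)\le\sum_{j>k}h_j^2 .$$

**Gaussian kernel:** For $h(x)=\cos(tx)$ the bound equals $e^{-t^2}\sum_{2j>k}t^{4j}/(2j)!$. The large-$d$ variance of B-OMC is this expression with $k=2$ [16]. At $t=1$ the values are about $0.20$ for base MC, $0.016$ for B-OMC and $0.00052$ for $k=4$.

**Other kernels and sliced Wasserstein distances:** Theorem 1 does not require ridge structure. It covers all kernels of the form $\mathbb E[h(\omega^\top x)h(\omega^\top y)]$ and all sliced Wasserstein integrands. Any bound for the baseline that is derived from scalar moment generating functions carries over, including uniform bounds obtained by nets and chaining.

## 4 Self-Correcting Monte Carlo Algorithm

In this section $(\Omega,\mathcal D)$ is any probability space. Let $\phi$ be a measurable map from $\Omega$ to a separable real Hilbert space $H$, with
$$|\phi|\le1,\qquad \int\phi\,d\mathcal D=0.$$

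### 4.1 Algorithm SCMC

Self-Correcting Monte Carlo (SCMC) tilts each new sample against the error accumulated so far.

> **Algorithm 1: SCMC**
>
> **Input:** feature map $\phi$, gain $\gamma>0$, sample size $s$.
>
> Set $W_0=0$. For $i=1,\dots,s$:
> 1. Draw $\omega_i$ with $\mathcal D$-density proportional to $\big(1-\gamma\,W_{i-1}\cdot\phi(\omega)\big)_+$.
> 2. Set $W_i=W_{i-1}+\phi(\omega_i)$.
>
> **Output:** $\omega_1,\dots,\omega_s$.

Since $\phi$ has mean zero, the normalizing constant in step 1 is at least one. Rejection sampling from $\mathcal D$ therefore needs at most $1+\gamma s$ proposals per sample on average. Only the kernel $\phi(\omega)\cdot\phi(\omega')$ is used.

For Theorem 1(a) with $r=1$, the kernel on the sphere is
$$\frac1{4k}\sum_{\ell=1}^k\Big((u^\top v)^\ell-\int (u^\top w)^\ell\,d\sigma(w)\Big).$$
Its even terms discourage directions that are far from orthogonal to earlier ones, which is the idea behind NOMC.

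**Theorem 4 (SCMC competes with every control variate).** *Let $\gamma\le2^{-15}$ and $\kappa=(1+e^{-1/(3\gamma)})^s$. Then SCMC is $\kappa$-safe. Moreover, for every measurable $f$ and every $b\in H$,*
$$\mathbb E\exp\Big(\sum_{i=1}^sf(\omega_i)\Big)\le\kappa\,\exp\Big(\frac18+\frac{|b|^2}{2\gamma}\Big)\Big(\int e^{f-b\cdot\phi}\,d\mathcal D\Big)^s. \tag{4}$$

A gain of order $1/\log s$ gives $\kappa=1+o(1)$. In (4), the residual $f-b\cdot\phi$ is charged as if the samples were independent. The component $b\cdot\phi$ is charged a total variance $|b|^2/\gamma$, which grows only logarithmically in $s$. The sampler knows neither $f$ nor $b$.

The key ingredient is an estimate that is uniform over all laws of the samples.

**Lemma 2.** *Let $\gamma\le2^{-15}$ and $\varepsilon=e^{-1/(3\gamma)}$. Let $X_1,X_2,\dots$ be i.i.d. in the unit ball of $H$, with arbitrary mean, and let $W_n=X_1+\dots+X_n$. For $a\in H$ put*
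$$Z_n(a)=\mathbb E\Big[e^{-a\cdot W_n}\prod_{i=1}^n(1-\gamma W_{i-1}\cdot X_i)_+\Big].$$
*Then $Z_n(0)\le(1+\varepsilon)^n$, and $Z_n(a)\le(1+\varepsilon)^n\exp\big(\frac18+\frac{|a|^2}{2\gamma}\big)$ for all $a$.*

To see the idea, drop the positive parts and let $\psi(a)=\log\mathbb E\,e^{-a\cdot X_1}$. Integrating out the last sample and using $1-x\le e^{-x}$ replaces $a$ by $a-\gamma\nabla\psi(a)$, at the cost of a factor $e^{\psi(a)}$. This is gradient descent on $\psi$. Started at $a=0$, it keeps $\psi\le0$, so every factor is at most one. The proof in the Appendix accounts for the positive parts.

### 4.2 Algorithm exact-SCMC

To remove the factor $\kappa$, we run SCMC with features averaged over the cells of a finite partition, and then append two samples.

**Lemma 3 (two samples restore exact safety).** *Let $\Omega$ be partitioned into finitely many cells, each of mass at least $\pi>0$. Suppose an ensemble of size $n$ has a joint density that is constant on products of cells, and is $(1+\delta)$-safe with $\delta\le(\pi/3n)^{12}$. Then one can append two samples so that the resulting ensemble is safe.*

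On the sphere $e^{O(d)}$ cells suffice, so $1/\gamma$ is taken of order $d+\log s$. This accounts for the extra factor $d$ in Theorem 1(b).

## 5 Broader Impact

In polynomial sample size, an ensemble can inherit every Chernoff bound of base MC or of B-OMC while removing almost all variance up to a fixed degree.

**Sampling without assumptions on the integrand:** A safe ensemble can be chosen before the integrand is known. If the integrand has no low-degree component, nothing is lost in variance or in exponential moments.

**The role of negative dependence:** Negative dependence explains the gain of OMC at degree two. By Theorem 3, improvements at higher even degrees must give it up. By Theorem 1, they can keep the comparison (1) that it was used to prove.

**Limitations:** The results are theoretical. We report no experiments, and the constant $2^{-15}$ is not optimized. For exact safety, the least sample size is only located between orders $d^k$ and $d^{k+1}$. We do not claim that the sample sizes for $r=d$ are optimal.

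## APPENDIX A: Proofs of Theoretical Results

### A.1 Proof of Lemma 1

Let $f$ be bounded with mean zero. By (2), $\mathbb E\prod_i(1+tf(\omega_i))\le1$ for small $|t|$.

The coefficient of $t$ must vanish, so the average of the marginal laws is $\mathcal D$. The coefficient of $t^2$, namely $\sum_{i<j}\mathbb Ef(\omega_i)f(\omega_j)$, must then be nonpositive. Hence $\mathbb E(\sum_if(\omega_i))^2\le s\|f\|^2$.

Each marginal is at most $s\mathcal D$, so this extends to all mean-zero $f\in L^2(\mathcal D)$ by density. ∎

### A.2 Proof of Lemma 2

**The potential.** Let $\chi:\mathbb R\to[0,1]$ equal $1$ on $[-\frac1{20},\frac1{20}]$, vanish outside $[-\frac1{10},\frac1{10}]$, and be linear in between. Write $X=X_1$ and define
$$\rho(t)=\int_0^t\chi(x)e^{-x}dx,\qquad V(a)=\frac{|a|^2}{2\gamma}-\mathbb E\,\rho(a\cdot X).$$
Then $|\rho|\le\frac18$, $|\rho'|\le2$, and $\rho'$ is $24$-Lipschitz. Since $V(0)=0$ and $V(a)\le\frac18+\frac{|a|^2}{2\gamma}$, it suffices to prove
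$$Z_n(a)\le(1+\varepsilon)^ne^{V(a)}\qquad(n\ge1,\ a\in H). \tag{5}$$

The bounds on $\rho'$ give, for all $a,h\in H$,
$$V(a+h)-V(a)\le\frac{a\cdot h}\gamma+\frac{|h|^2}{2\gamma}+2|h|, \tag{6}$$
$$V(a+h)-V(a)\le\frac{a\cdot h}\gamma+\frac{|h|^2}{2\gamma}-h\cdot\mathbb E[\rho'(a\cdot X)X]+12|h|^2. \tag{7}$$

**Base case.** Hoeffding's lemma gives $\log Z_1(a)\le-a\cdot\mathbb EX+|a|^2/2$. Since $\rho(t)\le t+12t^2$, we have $V(a)\ge-a\cdot\mathbb EX+(\frac1{2\gamma}-12)|a|^2$. This proves (5) for $n=1$.

**Inductive step.** Fix $a$. Write $t=a\cdot X$ and, for $w\in H$, $y=\gamma\,w\cdot X$. We construct a positive measure $M$ on $H$, not depending on $w$, such that
$$\mathbb E[e^{-t}(1-y)_+]\le\int e^{-h\cdot w}\,dM(h)\qquad\text{for all }w, \tag{8}$$
$$\int e^{V(a+h)-V(a)}\,dM(h)\le1+\varepsilon. \tag{9}$$
Applying (8) with $w=W_n$ gives $Z_{n+1}(a)\le\int Z_n(a+h)\,dM(h)$. Then (9) completes the induction.

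Call the integral in (9) the *cost* of $M$, and let $p=\mathbb E\chi(t)$. We use the decomposition
$$(1-y)_+=\chi(t)(1-y)+\chi(t)(y-1)_++(1-\chi(t))(1-y)_+$$
and construct one part of $M$ for each term.

*First term.* We may assume $p>0$. Put $\Lambda=\mathbb E[\chi(t)e^{-t}]$ and $m=\mathbb E[\chi(t)e^{-t}X]/\Lambda$, so that $|m|\le1$. Then
$$\mathbb E[\chi(t)e^{-t}(1-y)]=\Lambda(1-\gamma w\cdot m)\le\Lambda e^{-\gamma m\cdot w}.$$
We therefore place mass $\Lambda$ at $h=\gamma m$.

Jensen's inequality for the probability density $\chi(t)e^{-t}/\Lambda$ gives $e^{a\cdot m}\le p/\Lambda$. By (7), the cost is at most
$$p\,\exp\big(\gamma|m|^2(\tfrac12+12\gamma-\Lambda)\big).$$
If $p\ge0.7$, then $\Lambda\ge0.7e^{-0.1}>0.6$ and the cost is at most $p$. If $p<0.7$, the cost is at most $pe^\gamma\le p+\gamma$. In both cases it is at most $p+4\gamma(1-p)$.

*Second term.* We have $(y-1)_+\le e^{(y-1)/\gamma}=e^{-1/\gamma}e^{w\cdot X}$. We place mass $\chi(t)e^{-t-1/\gamma}$ at $h=-X$ and average over $X$. Here $|t|\le0.1$, so by (6) the cost is at most
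$$\exp\Big(0.1-\frac1\gamma+\frac{0.1}\gamma+\frac1{2\gamma}+2\Big)\le e^{-1/(3\gamma)}=\varepsilon.$$

*Third term.* Here $|t|\ge\frac1{20}$. Put $u=\operatorname{sign}(t)/40$ and $\theta=1-u$. The inequality $x\le e^{x-1}$ gives
$$(1-y)_+\le\theta^{-1}e^{\theta-1}e^{-\theta y}.$$
We place mass $(1-\chi(t))\,\theta^{-1}e^{\theta-1-t}$ at $h=\theta\gamma X$ and average over $X$.

By (6), $V(a+h)-V(a)\le\theta t+3\gamma$. The cost is thus at most the expectation of $1-\chi(t)$ times
$$\exp\big(-\log(1-u)-u-ut+3\gamma\big)\le\exp\Big(u^2-\frac{|u|}{20}+3\gamma\Big)=\exp\Big(-\frac1{1600}+3\gamma\Big)\le1-4\gamma.$$

The three costs add up to at most
$$p+4\gamma(1-p)+\varepsilon+(1-p)(1-4\gamma)=1+\varepsilon.$$
This proves (9). ∎

### A.3 Proof of Theorem 4

The normalizing constants are at least one. So the joint density of SCMC with respect to $\mathcal D^{\otimes s}$ is at most $\prod_i(1-\gamma W_{i-1}\cdot\phi(\omega_i))_+$.

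We may assume that $I=\int e^{f-b\cdot\phi}d\mathcal D$ is finite. Let $X_i=\phi(\omega_i')$, where the $\omega_i'$ are independent with density $e^{f-b\cdot\phi}/I$. Then
$$\mathbb E\exp\Big(\sum_if(\omega_i)\Big)\le I^s\,Z_s(-b).$$
Lemma 2 gives (4). Its bound on $Z_s(0)$ gives $\kappa$-safety. ∎

We record a consequence. Suppose $\kappa\le2$ and let $e\in H$ be a unit vector. Apply (4) with $b=\pm\sqrt\gamma\,e$ and $f=b\cdot\phi$. This gives
$$1+\tfrac\gamma2\,\mathbb E(e\cdot W_s)^2\le\mathbb E\cosh(\sqrt\gamma\,e\cdot W_s)\le2e^{5/8}<4.$$
Summing over an orthonormal basis,
$$\mathbb E|W_s|^2\le6\dim(H)/\gamma. \tag{10}$$

### A.4 Proof of Lemma 3

All densities below are constant on products of cells. It therefore suffices to check (2) for $g=1+h$, where $h\ge-1$ has mean zero and is constant on cells.

Put $\alpha=(\pi/3n)^2$ and $x=n\|h\|_\infty$. Expand
$$Z(h)=\mathbb E\prod_{i=1}^n(1+h(\omega_i))=1+L(h)+B(h)+R(h),$$
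where $L$ is the linear term and $B$ is the quadratic term. For $x\le1$ we have $|B+R|\le x^2$ and $|R|\le x^3$. By assumption, $Z(h)\le1+\alpha^6$.

Apply this bound to $\pm h$ scaled to $x=\alpha^3$. Then add the two bounds for $\pm h$ scaled to $x=\alpha^2$. By homogeneity we obtain, for all $h$,
$$|L(h)|\le2\alpha^3x,\qquad B(h)\le2\alpha^2x^2.$$
If $x\le\alpha^2$, it follows that $Z\le1+L+3\alpha^2x^2$. If $x\ge\alpha^2$, then
$$Z\le1+\alpha^6\le1+L+2\alpha^3x+\alpha^6\le1+L+(2\alpha+\alpha^2)x^2.$$
In both cases,
$$Z(h)\le1+L(h)+3\alpha n^2\|h\|_\infty^2. \tag{11}$$

Write $L(h)=\int l\,h\,d\mathcal D$, where $l$ has mean zero and is constant on cells. Testing with $h=\mathbf 1_A-\mathcal D(A)$ for a cell $A$ gives $|l|\le2\alpha^3n/\pi\le\frac12$.

Independently of the ensemble, draw a pair $(\omega,\omega')$ with density
$$q(\omega,\omega')=1-l(\omega)-\frac\pi2\Big(\sum_A\frac{\mathbf 1_A(\omega)\mathbf 1_A(\omega')}{\mathcal D(A)}-1\Big).$$
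This function is nonnegative and integrates to one. The pair contributes the factor
$$Y(h)=\mathbb E(1+h(\omega))(1+h(\omega'))=1-L(h)-\frac\pi2\int h^2d\mathcal D\le1-L(h)-\frac{\pi^2}2\|h\|_\infty^2.$$
Both $Z$ and $Y$ are nonnegative. By (11) and $1+v\le e^v$,
$$Z(h)Y(h)\le\exp\big((3\alpha n^2-\pi^2/2)\|h\|_\infty^2\big)\le1,$$
since $3\alpha n^2=\pi^2/3$. ∎

### A.5 Proof of Theorem 1

Write $s=rn$. Let $\Omega$ be the set of $d\times r$ matrices $U=(u_1,\dots,u_r)$ with orthonormal columns, with its uniform measure. We construct an ensemble $U_1,\dots,U_n$ in $\Omega$ and then give each column an independent length $R$ distributed as $|\omega|$.

If the ensemble of blocks is $\kappa$-safe, the resulting ensemble $\kappa$-dominates the baseline. To see this, apply (2) to $g(U)=\prod_{i\le r}\mathbb E_R\,e^{\lambda f(Ru_i)/s}$. If the ensemble of blocks is rotation invariant, every sample has law $\mathcal D$.

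**Features.** Define
$$\psi_\ell(U)=r^{-1/2}\sum_{i=1}^ru_i^{\otimes\ell},\qquad \phi=\frac1{2\sqrt k}\big(\psi_\ell-\mathbb E\psi_\ell\big)_{1\le\ell\le k}.$$
The tensor $\psi_\ell(U)$ is the image of a fixed unit tensor under $U^{\otimes\ell}$. So it has norm one and is $\ell$-Lipschitz in the operator norm. Hence $\phi$ has mean zero, satisfies $|\phi|\le1$, and is $\frac k2$-Lipschitz. It takes values in a space of dimension at most $kd^k$. Put $S=\sum_{j\le n}\phi(U_j)$.

**Reduction of balance to a bound on $S$.** We claim that a rotation-invariant ensemble is $(k,\eta)$-balanced whenever
$$\mathbb E|S|^2\le\eta'n,\qquad\text{where }\eta'=\frac{\eta}{4k2^k}. \tag{12}$$

By Schur's lemma, the invariant quadratic form $p\mapsto\mathbb E(s\widehat F_p)^2$ makes harmonics of different degrees orthogonal. On degree $\ell$ it equals $c_\ell\|p\|^2$ for some $c_\ell$.

Let $T$ range over an orthonormal basis of the traceless symmetric tensors of order $\ell\le k$. The functions $p_T(u)=\langle T,u^{\otimes\ell}\rangle$ are harmonics of degree $\ell$. By Bessel's inequality,
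$$c_\ell\sum_T\|p_T\|^2=\sum_T\mathbb E(s\widehat F_{p_T})^2\le4kr\,\mathbb E|S|^2.$$

The sum $\sum_Tp_T(u)^2$ is the squared norm of the projection of $u^{\otimes \ell}$ onto the traceless symmetric tensors, and it does not depend on the unit vector $u$. It is at least $2^{-\ell}$. Indeed, $\operatorname{Re}(e_1+ie_2)^{\otimes\ell}$ is traceless and symmetric, has norm at most $2^{\ell/2}$, and has inner product one with $e_1^{\otimes\ell}$. Thus (12) gives $c_\ell\le\eta s$, which proves the claim.

**Part (a).** Run SCMC for $n$ steps with $1/\gamma=\max\{2^{15},\,3\log(2n/\eta)\}$. Then $\kappa\le e^{\eta/2}\le1+\eta$. The kernel $\phi(U)\cdot\phi(U')$ is rotation invariant, so the ensemble is too.

By (10), $\mathbb E|S|^2\le6kd^k/\gamma$. This is at most $\eta'n$ when $n\ge Cd^k\log d$.

**Part (b).** Choose $\zeta\in(0,1)$ with $3k^2\zeta^2=\eta'/2$. Take a maximal subset of $\Omega$ whose pairwise operator-norm distances exceed $\zeta$, and form its Voronoi partition. Each cell has diameter at most $2\zeta$ and contains a ball of radius $\zeta/2$.

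The set $\Omega$ lies in the unit ball of a normed space of dimension $dr$. By the volumetric bound it is covered by $(5/\zeta)^{dr}$ balls of radius $\zeta/2$ with centres in $\Omega$. All such balls have the same measure. So every cell has mass at least $\pi=(\zeta/5)^{dr}$.

Let $\tilde\phi$ be the average of $\phi$ on each cell. Then $\tilde\phi$ has mean zero, $|\tilde\phi|\le1$, and $|\phi-\tilde\phi|\le k\zeta$.

Run SCMC with $\tilde\phi$ for $n-2$ steps and $1/\gamma=C_1(dr+\log n)$. For $C_1=C_1(k,\eta)$ large enough, $\gamma\le2^{-15}$ and $\kappa-1\le(\pi/3n)^{12}$. By Lemma 3 we can append two blocks and obtain a safe ensemble of $n$ blocks. Write
$$S=\sum_{j\le n-2}\tilde\phi(U_j)+\big(\tilde\phi(U_{n-1})+\tilde\phi(U_n)\big)+\sum_{j\le n}(\phi-\tilde\phi)(U_j).$$
Apply (10) to the first sum, and Lemma 1 to each coordinate of the last. This gives
$$\mathbb E|S|^2\le3\big(6kd^kC_1(dr+\log n)+4+nk^2\zeta^2\big)\le\eta'n$$
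when $n\ge Crd^{k+1}$.

Finally, apply one independent uniform rotation to all blocks. This preserves safety and $|S|$, and makes the ensemble rotation invariant. It is balanced by (12).

**The bound (3).** Put $p=\Pi_kf$ and $f'=f-F_f-p$. The average of $f'$ over the length contains only harmonics of degree above $k$. Conditioning on the directions and using the orthogonality of different degrees gives $\mathbb E[\widehat F_p\widehat F_{f'}]=0$.

The blocks together with their independent lengths form a safe ensemble on the enlarged space. Lemma 1 therefore bounds $\mathbb E\widehat F_{f'}^2$ by its value for the baseline. Balance bounds $\mathbb E\widehat F_p^2$ by $\eta\|p\|^2/s$. ∎

### A.6 Proof of Corollary 1

Use Theorem 1(b) with $r=1$ and $\eta\to0$ slowly enough. Let $h_{\le k}$ be the Hermite expansion of $h$ truncated at degree $k$. Put $G=\omega^\top z$ and $G'=\sqrt d\,G/|\omega|$.

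Then $h_{\le k}(G')$ is a polynomial of degree at most $k$ in the direction, and $G'-G\to0$ in every $L^q$ with $q<\infty$. Hence
$$\|f-F_f-\Pi_kf\|^2\le\|h(G)-h_{\le k}(G')\|^2\longrightarrow\sum_{j>k}h_j^2 .$$
The claim follows from (3). ∎

### A.7 Proof of Theorem 2

**Step 1: comparison with independent samples.** This step uses the method of types. By (2), the samples almost surely avoid any given $\mathcal D$-null set.

Take a finite partition into cells of masses $\pi_j>0$. Let $E$ be the event that cell $j$ receives exactly $n_j$ samples for each $j$, where $\sum_j n_j=s$. Apply (2) to the function $g$ that equals $n_j/(s\pi_j)$ on cell $j$. Since $n_j^{n_j}\ge n_j!$,
$$\mathbb P[E]\le\kappa\,s^s\prod_j\frac{\pi_j^{n_j}}{n_j^{n_j}}\le\kappa\,\frac{s^s}{s!}\,\mathbb P^{\rm iid}[E]\le\kappa e^s\,\mathbb P^{\rm iid}[E].$$
Refining the partition, we obtain
$$\mathbb E\,G\le\kappa e^s\,\mathbb E^{\rm iid}G \tag{13}$$
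for every continuous symmetric function $G\ge0$ of the $s$ directions.

In particular, the directions cannot be confined to a closed symmetric set of product measure zero. This proves the last assertion of the remark after Theorem 2.

**Step 2: a Laplace transform for independent samples.** Write $J=J_k$, and let $\Phi\in\mathbb R^J$ list an orthonormal basis of harmonics of degree $k$. By the addition theorem, $|\Phi|^2=J$ everywhere. Put $S=\sum_i\Phi(\omega_i)$ and $\tau=\frac12\log(J/s)$.

For a standard Gaussian vector $\xi\in\mathbb R^J$,
$$\mathbb E^{\rm iid}e^{-\tau|S|^2/(2J)}=\mathbb E_\xi\,c(\xi)^s,\qquad\text{where } c(\xi)=\int e^{i\sqrt{\tau/J}\,\xi\cdot\Phi}\,d\mathcal D.$$
Since $|\Phi|^2=J$, we have $\mathbb E_\xi\,c=e^{-\tau/2}$. By orthonormality, $c$ is $\sqrt{\tau/J}$-Lipschitz. Gaussian concentration, applied to the real and imaginary parts, gives
$$(\mathbb E|c|^s)^{1/s}\le e^{-\tau/2}+C_0\sqrt{\tau s/J}=e^{-\tau/2}+C_0\sqrt\tau\,e^{-\tau}\le(1+C_0)e^{-\tau/2},$$
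where $C_0$ is an absolute constant.

**Step 3: conclusion.** Jensen's inequality and (13) give
$$-\frac{\tau\,\mathbb E|S|^2}{2J}\le\log\kappa+s+s\log(1+C_0)-\frac{s\tau}2.$$
Rearranging,
$$\frac{\mathbb E|S|^2}{sJ}\ge1-\frac2\tau\Big(1+\log(1+C_0)+\frac{\log\kappa}s\Big).$$
The left side is the average of $s\,\mathrm{MSE}(\widehat F_p)$ over the basis. Some basis element therefore satisfies the stated bound. ∎

### A.8 Proof of Theorem 3

Let $P_\ell$ be the Gegenbauer polynomial of the sphere, normalized by $P_\ell(1)=1$. By the addition theorem,
$$v_\ell=1+\frac1s\sum_{i\ne j}\mathbb E\,P_\ell(\omega_i^\top\omega_j). \tag{14}$$
For even $\ell$, write $P_\ell(x)=G_\ell(x^2)$. Then $G_2(t)=(dt-1)/(d-1)$.

Laplace's formula states that $P_\ell(x)=\mathbb E(x+i\sqrt{1-x^2}\,Y)^\ell$, where $Y$ is a coordinate of a uniform point of $\mathcal S^{d-2}$. All positive even moments of $Y$ are at most $1/(d-1)$. So for even $\ell\ge4$ and $t\in[0,1]$,
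$$|G_\ell(t)|+|G_\ell'(t)|\le C_\ell\,(t+1/d). \tag{15}$$

Let $\beta(t)=\sigma\{u:u_1^2>t\}$. The standard cap bound gives $\beta(t)\le2e^{-dt/2}$. With $t_0=2\log(sd)/d$, we thus have $s\beta(t)\le2/d$ for $t\ge t_0$.

**Case (a).** Take $x=1-\delta$ in the hypothesis and average over an independent uniform unit vector $z$. The event $|\omega_i^\top z|\ge1-\delta$ is independent of $(\omega_i,\omega_j)$, and on it $z$ is within $\sqrt{2\delta}$ of $\pm\omega_i$. Dividing by its probability gives
$$\mathbb P\big[|\omega_i^\top\omega_j|\ge y+\sqrt{2\delta}\big]\le\beta(y^2)\qquad(y\ge0).$$
Letting $\delta\to0$, we see that
$$N(t)=\frac1s\sum_{i\ne j}\Big(\beta(t)-\mathbb P\big[(\omega_i^\top\omega_j)^2>t\big]\Big)$$
satisfies $0\le N(t)\le s\beta(t)$.

The polynomial $P_\ell$ has mean zero for an independent pair. Integration by parts in (14) therefore gives
$$v_\ell=1-\int_0^1G_\ell'(t)N(t)\,dt.$$
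Since $v_2\ge0$, we get $\int_0^1N\le1$. Splitting the integral at $t_0$ gives $\int_0^1tN(t)\,dt\le t_0+2/d$. The claim now follows from (15).

**Case (b).** Define
$$Q=\frac1s\Big(s^2\,\sigma\otimes\sigma-\sum_{i\ne j}\mathrm{Law}(\omega_i,\omega_j)\Big).$$
This is a probability measure, and $Q\le s\,\sigma\otimes\sigma$. By (14), $v_\ell=1-\int P_\ell(u^\top v)\,dQ$. Also
$$\int(u^\top v)^2\,dQ\le t_0+s\beta(t_0)\le t_0+2/d.$$
The claim again follows from (15). ∎
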